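# A Short Proof of Optimality for Weighted Delete-One Model Averaging with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article revisits the theorem of Xie, Yan and Tang (2021) that weighted delete-one cross-validation yields asymptotically optimal averaging weights when responses are missing at random. We give a short, self-contained proof for given candidate models under their assumptions, with the risk taken conditionally on the missingness indicators. The proof needs four moments and bounded inverse-probability weights, but no convergence rate for the estimated propensity score. It weakens their growth condition to $S^3/\xi_n\to0$, where $S$ is the number of models and $\xi_n$ is the minimal risk. The conditioning matters. If the indicators are integrated out, as in the printed definition of the risk, a two-model example satisfies every assumption and violates the conclusion. For that version, we show that the excess loss is still negligible relative to the minimal risk. We also show that optimality is restored if every squared mean is negligible relative to that risk and the fitted propensity scores are sufficiently accurate in mean square.

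**Key words and phrases:** Asymptotic optimality; Cross-validation; Inverse probability weighting; Missing at random; Model averaging.

## 1. Introduction

Model averaging replaces the choice of one regression model by a weighted combination of several. A rule for choosing the weights is called asymptotically optimal if its loss, divided by the smallest loss over all admissible weights, tends to one in probability. Li (1987) obtained results of this kind for model selection, and many averaging versions have followed. For example, see Hansen (2007) and Wan et al. (2010) for the Mallows criterion, and Hansen and Racine (2012) for delete-one cross-validation. The classical proofs expand the criterion into linear and quadratic forms in the errors, and bound these by the moment inequalities of Whittle (1960).

Later work has sharpened the theory for complete data and weights in the simplex. Zhang (2021) showed that, for the Mallows criterion with four moments, it suffices that the minimal risk dominate the squared number of models. Peng (2025) derived related oracle inequalities. Peng (2026) obtained minimax rates for affine estimators with sub-Gaussian errors, by chaining and peeling in a seminorm that combines signal and noise.

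For high-dimensional regression, Ando and Li (2014) averaged small models with weights ranging over the unit cube. Xie, Yan and Tang (2021), hereafter XYT, adapted this method to responses missing at random by weighting with an estimated propensity score. Their main result, Theorem 1, asserts that the procedure is asymptotically optimal. Its proof is in a supplement that we have not seen, so our comparisons refer to the statement and assumptions in the accepted manuscript.

This paper proves that theorem from two observations. First, once the missingness indicators are fixed, the estimated propensity score is fixed too, and the candidate fits become orthogonal projections after rescaling. There is then no need to compare the estimated score with the true one. Second, all the prediction errors lie in one space of dimension at most $3S+1$, in which the risk is the squared norm. Expanding in an orthonormal basis of this space controls all weight vectors at once. No result on penalized likelihood, Whittle inequality or chaining argument is needed.

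The ingredients have precedents. Comparing the criterion with the risk, and using the zero diagonal of the delete-one matrix, go back to Li (1987). The basis expansion is the usual device of linear aggregation (see Tsybakov, 2003). Measuring fluctuations against the risk itself is close to the approach of Zhang (2021) and Peng (2025, 2026). Our contribution is to combine these ideas in a single lemma that handles both the loss and the criterion.

One qualification is necessary. XYT print the risk as an expectation given the covariates alone. With this definition taken literally, their theorem is false. We therefore prove it with the risk taken given the indicators as well, which requires no further assumption. We then treat the printed definition separately, under two additional conditions. As in XYT's assumptions, the candidate models are regarded as given throughout.

Section 2 recalls the procedure, and Section 3 states the results. Section 4 gives the counterexample, and Section 5 contains closing remarks. The theorems are proved in the Appendix.

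## 2. Method

Let
$$
Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=X_i^\top\beta,\qquad i=1,\ldots,n,
$$
where the errors are independent, with mean zero and variance $\sigma^2>0$. The response $Y_i$ is observed when $\delta_i=1$. The indicators $\delta_i$ are independent Bernoulli variables with means $\pi_i=\pi(U_i;\gamma)$, where $U_i$ is a subvector of $X_i$. Missingness at random means that $\delta=(\delta_1,\ldots,\delta_n)^\top$ is independent of $\varepsilon$ given the design $X$.

We treat $X$ as fixed. A random design is covered by conditioning and passing to subsequences along which the assumed limits hold almost surely.

XYT estimate $\gamma$ by penalized likelihood. Here $\hat\gamma$ may be any function of $(X,\delta)$. Put $\hat\pi_i=\pi(U_i;\hat\gamma)$, $W=\operatorname{diag}(\delta_i/\pi_i)$ and $\widehat W=\operatorname{diag}(\delta_i/\hat\pi_i)$.

**(1) The candidate fits**

For $s=1,\ldots,S$, let $X_{(s)}$ be the $n\times p_s$ design of the $s$th model, and let $P_s$ be the orthogonal projection onto its column space. The weighted least squares fit is $\widehat P_sY$, where
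$$
\widehat P_s=X_{(s)}(X_{(s)}^\top\widehat WX_{(s)})^{-1}X_{(s)}^\top\widehat W .
$$
A generalized inverse is used if the matrix is singular. For $\omega\in\mathcal W=[0,1]^S$, the averaged fit is $\hat\mu(\omega)=\sum_s\omega_s\widehat P_sY$.

**(2) The choice of weights**

Let $H_s$ be the orthogonal projection onto the column space of $\widehat W^{1/2}X_{(s)}$, and let $\hat h^s_{ii}$ be its diagonal entries. Put $\widehat D_s=\operatorname{diag}\{(1-\hat h^s_{ii})^{-1}\}$. The delete-one fits are $\widetilde P_sY$, with $\widetilde P_s=I-\widehat D_s(I-\widehat P_s)$. The selected vector $\hat\omega$ is any minimizer over $\mathcal W$ of
$$
\mathrm{WCV}(\omega)=\Big\|\widehat W^{1/2}\Big(Y-\sum_{s=1}^S\omega_s\widetilde P_sY\Big)\Big\|^2 .
$$
If some $\hat h^s_{ii}$ equals one, $\hat\omega$ is arbitrary. This event has vanishing probability in all the results below.

## 3. Asymptotic properties

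The loss is $L(\omega)=\|\widehat W^{1/2}\{\mu-\hat\mu(\omega)\}\|^2$. Define the conditional and marginal risks, and their minima, by
$$
R(\omega)=E\{L(\omega)\mid X,\delta\},\qquad \xi_n=\inf_{\omega\in\mathcal W}R(\omega),
$$
$$
\bar R(\omega)=E\{L(\omega)\mid X\},\qquad \bar\xi_n=\inf_{\omega\in\mathcal W}\bar R(\omega).
$$
The formula printed by XYT is that of $\bar R$. It becomes $R$ when $\widehat W$ is held fixed in the expectation. We now restate their assumptions.

**Assumption 1.** There is a constant $C_0>0$ such that $\pi(U_i;\gamma)>C_0$ for all $i$ and all $\gamma$ in the parameter space. The derivatives of $\pi$ in $\gamma$ up to order three are continuous and bounded.

**Assumption 2.** Each $E(X_{(s)}^\top WX_{(s)})$ is nonsingular. The eigenvalues of $X_{(s)}^\top X_{(s)}/n$ are bounded away from zero and infinity, uniformly in $s$ and $n$.

**Assumption 3.** For a fixed integer $G\ge1$ and constants $C_2,\ldots,C_5$:

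- (i) $\max_iE\varepsilon_i^{4G}\le C_2$;
- (ii) $\max_sp_s^2d_m/n\to0$;
- (iii) $\max_sp_s^{8/3}d_m/n\le C_3$;
- (iv) $\|\mu\|^2\le C_4n$;
- (v) $(P_s)_{ii}\le C_5p_s/n$ for all $i$ and $s$;
- (vi) $S^{4G+2}\|\mu\|^{2G}/\xi_n^{2G}\to0$ in probability.

The factor $d_m$ is not defined in XYT's main text, where it is associated with estimating the propensity score. We use only $d_m\ge1$. From Assumption 1 we use only the lower bound, from Assumption 2 only full column rank, and from Assumption 3(i) only the fourth moment. Assumption 3(ii) is not used.

If the bound in Assumption 1 is imposed only at the true $\gamma$, Theorem 1 remains valid whenever $\min_i\hat\pi_i$ exceeds a positive constant with probability tending to one. One simply runs the proof on that event.

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3(i)–(v) hold.*

*(a) If Assumption 3(vi) holds, or merely if $S^3/\xi_n\to0$ in probability, then*
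$$
\frac{L(\hat\omega)}{\inf_{\omega\in\mathcal W}L(\omega)}\to1\quad\text{in probability}. \tag{3.1}
$$

*(b) If $S=o(n^{1/2})$, then both $\{L(\hat\omega)\}^{1/2}$ and $\{\inf_{\omega\in\mathcal W}L(\omega)\}^{1/2}$ equal $\xi_n^{1/2}+O_p(S^{3/2})$.*

Part (a) is XYT's theorem for the conditional risk, with a weaker growth condition. Part (b) gives a rate and requires no lower bound on the risk.

The marginal risk can be large because of missingness patterns other than the one observed. The next assumption limits this effect.

**Assumption 4.** (i) $\max_i\mu_i^2=o(\bar\xi_n)$; (ii) $S^2\|\mu\|^2E\{\max_i(\hat\pi_i-\pi_i)^2\}=o(\bar\xi_n)$.

Suppose that Assumptions 1 and 3 hold with $\bar\xi_n$ in place of $\xi_n$. Then (i) holds if the means are bounded, or if $\sum_i\mu_i^4=O(\|\mu\|^2)$. Condition (ii) holds if $E\{\max_i(\hat\pi_i-\pi_i)^2\}=O(n^{-1/2})$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $\bar\xi_n$ in place of $\xi_n$.*

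*(a) We have $L(\hat\omega)-\inf_{\omega\in\mathcal W}L(\omega)=o_p(\bar\xi_n)$.*

*(b) If Assumption 4 also holds, then (3.1) holds.*

Part (a) uses exactly the printed assumptions. The next section shows that they do not imply (3.1), and that Assumption 4(i) cannot be omitted from part (b).

## 4. A counterexample

Take two predictors and $S=2$, with model $s$ containing predictor $s$ alone. Let $X_{i1}=(-1)^i$. Let $X_{i2}=-X_{i1}$ for $i=1,2$, and $X_{i2}=X_{i1}$ for $i\ge3$. Choose $t_n\to\infty$ with $t_n^2\le n$, and put $\beta_1=-\beta_2=t_n/2$. Then
$$
\mu=(-t_n,t_n,0,\ldots,0)^\top .
$$
The errors are standard normal. The propensity model is logistic with an intercept only, restricted so that $\pi\in[1/4,3/4]$, and the true value is $\pi=2/3$. We take $d_m=1$. The common fitted value $\hat\pi$ may come from any estimator based on $\delta$. Assumptions 1, 2 and 3(i)–(v) clearly hold.

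Let $N=\sum_i\delta_i$. Every entry of $\widehat P_s\mu$ has absolute value at most $2t_n/N$. On $\{\delta_1=1,\ N\ge8\}$, the conditional bias of the first coordinate of $\hat\mu(\omega)$ is therefore at least $t_n/2$ in absolute value, for every $\omega$. Hence $\bar\xi_n\ge\{1/6-o(1)\}t_n^2$. Since $\|\mu\|^2=2t_n^2$, Assumption 3(vi) holds for $\bar\xi_n$. If $\hat\pi$ is $N/n$ truncated to $[1/4,3/4]$, Assumption 4(ii) holds as well.

Now condition on $\delta_1=\delta_2=0$, an event of probability $1/9$. On the observed units, $\mu$ vanishes and the two models coincide. Put $\theta=\omega_1+\omega_2$ and $\zeta_i=X_{i1}\varepsilon_i$. Let $\bar\zeta$ be the mean of the observed $\zeta_i$, and let $\bar\zeta_{(-i)}$ be their mean without unit $i$. With sums taken over the observed units,
$$
L(\omega)=\frac{N\theta^2\bar\zeta^2}{\hat\pi},\qquad
\mathrm{WCV}(\omega)=\frac1{\hat\pi}\sum_i(\zeta_i-\theta\bar\zeta_{(-i)})^2 .
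$$
Thus $\inf_\omega L(\omega)=0$. The derivative of the criterion at $\theta=0$ is
$$
-\frac{2\{(\sum_i\zeta_i)^2-\sum_i\zeta_i^2\}}{\hat\pi(N-1)} .
$$
It is negative with probability tending to $\Pr(\chi_1^2>1)$. When it is negative, $\bar\zeta\ne0$ and every minimizer has $\theta>0$. Consequently,
$$
\liminf_{n\to\infty}\Pr\Big\{L(\hat\omega)>0=\inf_{\omega\in\mathcal W}L(\omega)\Big\}\ge\tfrac19\Pr(\chi_1^2>1)>0,
$$
and (3.1) fails. There is no conflict with Theorem 1, because $\xi_n=0$ on the conditioning event.

## 5. Discussion

For given candidate models and the conditional risk, the optimality of weighted delete-one averaging follows from a leverage bound and a variance formula. The fitted propensity scores need only be bounded away from zero. Their accuracy enters our analysis only when the conditional risk is compared with the marginal one.

We do not claim that the power $S^3$ is sharp, or that Assumption 4(ii) is necessary. Nor do we analyze the dependence that arises when the candidate models are screened on the same responses that are used for averaging.

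## Appendix

Throughout, $n$ is sufficiently large, and $C$ is a constant that does not depend on $n$, $s$, $\omega$ or $\delta$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Write $E_\delta$ for expectation given $\delta$, and put $\|r\|_\delta=(E_\delta\|r\|^2)^{1/2}$. Assumption 1 gives
$$
\delta_i\le\widehat W_{ii}\le\delta_i/C_0 .
$$

### A.1 Two lemmas

Let the columns of $V_s$ be an orthonormal basis of the column space of $X_{(s)}$.

**Lemma 1.** *Under Assumptions 1, 2, 3(iii) and 3(v), there are events $\mathcal E_s$, determined by $\delta$, such that $\Pr(\mathcal E_s^c)\le Cn^{-1/2}$ and, on $\mathcal E_s$,*
$$
V_s^\top\widehat WV_s\succeq(C_0/2)I,\qquad \max_i\hat h^s_{ii}\le Cn^{-1/2}.
$$

*Proof.* Let $v_i^\top$ be the rows of $V_s$. Then $\|v_i\|^2\le C_5p_s/n$ and $\sum_i\|v_i\|^2=p_s$. Put $\eta_i=\delta_i-\pi_i$ and $\Gamma=\sum_i\eta_iv_iv_i^\top$. The expectation $E(\eta_i\eta_j\eta_k\eta_l)$ vanishes unless the indices split into two equal pairs, and there are three such pairings. Hence
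$$
E\|\Gamma\|_F^4=\sum_{i,j,k,l}E(\eta_i\eta_j\eta_k\eta_l)(v_i^\top v_j)^2(v_k^\top v_l)^2
\le3\Big(\sum_i\|v_i\|^4\Big)^2\le\frac{3C_5^2p_s^4}{n^2}\le Cn^{-1/2},
$$
where the last step uses $p_s\le Cn^{3/8}$. Let $\mathcal E_s=\{\|\Gamma\|_F\le C_0/2\}$. Markov's inequality bounds $\Pr(\mathcal E_s^c)$. On $\mathcal E_s$,
$$
V_s^\top\widehat WV_s\succeq\sum_i\pi_iv_iv_i^\top+\Gamma\succeq(C_0/2)I,
$$
and so $\hat h^s_{ii}=\widehat W_{ii}\,v_i^\top(V_s^\top\widehat WV_s)^{-1}v_i\le Cp_s/n\le Cn^{-1/2}$. ∎

**Lemma 2.** *Suppose that Assumption 3(i) holds, and fix $\delta$. Let $\mathcal V$ be the span of $k$ random vectors of the form $a+A\varepsilon$, with $a$ and $A$ fixed, and let $B$ be a fixed matrix. Then there is a random variable $Z\ge0$ with $E_\delta Z^2\le Ck\|B\|^2$ such that, simultaneously for all $r\in\mathcal V$,*
$$
|r^\top B\varepsilon-E_\delta(r^\top B\varepsilon)|\le Z\|r\|_\delta .
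$$

*Proof.* For any fixed matrix $M$, independence gives
$$
\operatorname{var}(\varepsilon^\top M\varepsilon)=\sum_iM_{ii}^2\operatorname{var}(\varepsilon_i^2)+\sigma^4\sum_{i<j}(M_{ij}+M_{ji})^2\le C\|M\|_F^2 .
$$
If $r=a+A\varepsilon$, then $r^\top B\varepsilon=a^\top B\varepsilon+\varepsilon^\top A^\top B\varepsilon$ and $\|r\|_\delta^2=\|a\|^2+\sigma^2\|A\|_F^2$. The linear map $\ell(r)=r^\top B\varepsilon-E_\delta(r^\top B\varepsilon)$ therefore satisfies $E_\delta\{\ell(r)^2\}\le C\|B\|^2\|r\|_\delta^2$. Take a basis $(r_j)$ of $\mathcal V$ that is orthonormal for $\|\cdot\|_\delta$, and set $Z^2=\sum_j\ell(r_j)^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### A.2 Proof of Theorem 1

We prove (b) first. Since $S=o(n^{1/2})$, the event $\mathcal E=\bigcap_s\mathcal E_s$ has probability tending to one. Fix $\delta$ in this event, and put
$$
f=\widehat W^{1/2}\mu,\qquad e=\widehat W^{1/2}\varepsilon,\qquad y=f+e,\qquad \widetilde H_s=I-\widehat D_s(I-H_s).
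$$
Then $\widehat W^{1/2}\widehat P_s=H_s\widehat W^{1/2}$ and $\widehat W^{1/2}\widetilde P_s=\widetilde H_s\widehat W^{1/2}$. The matrix $\widetilde H_s$ has zero diagonal, and Lemma 1 gives
$$
\|\widetilde H_s-H_s\|=\|(I-\widehat D_s)(I-H_s)\|\le Cn^{-1/2}.
$$
Suppressing the argument $\omega$, define
$$
r=f-\sum_s\omega_sH_sy,\qquad \tilde r=f-\sum_s\omega_s\widetilde H_sy,\qquad b=E_\delta r,\qquad \rho=\|r\|_\delta .
$$
Thus $L=\|r\|^2$, $R=\rho^2$ and $\mathrm{WCV}=\|e+\tilde r\|^2$. Moreover,
$$
\|\tilde r-r\|\le Z_*:=CSn^{-1/2}\|y\|,
$$
and $E_\delta Z_*^2\le CS^2$ by Assumption 3(iv).

For every $\omega$, the vectors $r$, $\tilde r$ and $b$ lie in the span of the $3S+1$ vectors $f$, $H_sf$, $H_sy$ and $\widetilde H_sy$. Apply Lemma 2 to this span with $B_0=\widehat W^{1/2}$ and with $B_s=H_s\widehat W^{1/2}$, $s=1,\ldots,S$. This gives $Z_0,\ldots,Z_S$ with $E_\delta Z_s^2\le CS$. Put
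$$
\Lambda=Z_0+\cdots+Z_S+Z_*+(E_\delta Z_*^2)^{1/2}.
$$
Then $E_\delta\Lambda\le CS^{3/2}$. The following bounds hold for all $\omega\in\mathcal W$ at once.

*The loss.* Since $r-b=-\sum_s\omega_sB_s\varepsilon$, we have
$$
L=\|b\|^2-\sum_s\omega_s(r+b)^\top B_s\varepsilon .
$$
Subtract the conditional expectation and use $\|r+b\|_\delta\le2\rho$. This gives $|L-\rho^2|\le2\Lambda\rho$, and hence
$$
|L^{1/2}-\rho|\le2\Lambda . \tag{A.1}
$$

*The criterion.* The zero diagonals give $E_\delta(\tilde r^\top e)=0$, so
$$
|\tilde r^\top e|\le Z_0\|\tilde r\|_\delta\le\Lambda(\rho+\Lambda).
$$
By (A.1) and $\|\tilde r-r\|\le\Lambda$, the norm $\|\tilde r\|$ is within $3\Lambda$ of $\rho$. Expanding $\|e+\tilde r\|^2$, we obtain
$$
\big|\mathrm{WCV}-\|e\|^2-\rho^2\big|\le8\Lambda\rho+11\Lambda^2 . \tag{A.2}
$$

*Conclusion.* Compare the criterion at $\hat\omega$ with its value at a minimizer of $R$. By (A.2),
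$$
\{\rho(\hat\omega)-4\Lambda\}^2\le(\xi_n^{1/2}+4\Lambda)^2+22\Lambda^2,
$$
so $\rho(\hat\omega)\le\xi_n^{1/2}+13\Lambda$. Now (A.1) yields
$$
\xi_n^{1/2}-2\Lambda\le\Big\{\inf_{\omega\in\mathcal W}L(\omega)\Big\}^{1/2}\le\{L(\hat\omega)\}^{1/2}\le\xi_n^{1/2}+15\Lambda .
$$
Since $\Lambda=O_p(S^{3/2})$, this proves (b).

For (a), note that $\xi_n\le R(0)\le\|\mu\|^2/C_0\le Cn$. Assumption 3(vi) therefore implies that, in probability,
$$
\frac{S^2\|\mu\|}{\xi_n}\to0,\qquad \frac{S^4}{\xi_n}\le\frac1{C_0}\Big(\frac{S^2\|\mu\|}{\xi_n}\Big)^2\to0 . \tag{A.3}
$$
Under either hypothesis of (a), then, $S^3/\xi_n\to0$ in probability and $S=o(n^{1/3})$. Part (b) gives (3.1). ∎

### A.3 Proof of Theorem 2

The derivation of (A.3) applies equally to $\bar\xi_n$. Hence
$$
S^2\|\mu\|=o(\bar\xi_n),\qquad S^4=o(\bar\xi_n),\qquad S^4=o(n).
$$

(a) Let $\bar\omega$ minimize $\bar R$. Then $E\xi_n\le ER(\bar\omega)=\bar\xi_n$. By Theorem 1(b), the excess loss is $O_p(S^{3/2}\bar\xi_n^{1/2}+S^3)$, which is $o_p(\bar\xi_n)$.

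(b) By Theorem 1(a), it suffices to show that $\xi_n$ exceeds a constant multiple of $\bar\xi_n/S$ with probability tending to one. Keep the notation $f$ and $b$ from A.2, now for every $\delta$, and define
$$
g(\omega)=\mu-\sum_s\omega_sP_s\mu,\qquad T(\omega)=\sum_s\omega_sp_s^{1/2},\qquad H(\omega)=\sum_s\omega_sH_s,
$$
$$
z_s=(I-P_s)\mu,\qquad \Delta=\sum_s\|H_s\widehat W^{1/2}z_s\| .
$$
A direct calculation, using $H_s\widehat W^{1/2}P_s=\widehat W^{1/2}P_s$, gives
$$
R(\omega)=\|b\|^2+\sigma^2\|H(\omega)\widehat W^{1/2}\|_F^2,\qquad \|b-\widehat W^{1/2}g(\omega)\|\le\Delta . \tag{A.4}
$$

*Step 1: $E\Delta^2=o(\bar\xi_n)$.* On $\mathcal E_s$, Lemma 1 gives $\|H_s\widehat W^{1/2}z_s\|^2\le(2/C_0)\|V_s^\top\widehat Wz_s\|^2$. Off $\mathcal E_s$, the left side is at most $\|\mu\|^2/C_0$. Since $V_s^\top z_s=0$,
$$
V_s^\top\widehat Wz_s=V_s^\top(W-I)z_s+V_s^\top(\widehat W-W)z_s .
$$
The first term is a sum of independent centered vectors, and its mean square is at most $Cp_s\|\mu\|^2/n$. The second has norm at most $C\|\mu\|\max_i|\hat\pi_i-\pi_i|$. Since $p_s/n+\Pr(\mathcal E_s^c)\le Cn^{-1/2}$, we get
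$$
E\Delta^2\le CS^2\|\mu\|^2\Big[n^{-1/2}+E\big\{\max_i(\hat\pi_i-\pi_i)^2\big\}\Big]=o(\bar\xi_n),
$$
by Assumptions 3(iv) and 4(ii).

*Step 2: splitting the cube.* By (A.4) and $\|H_s\|_F^2\le p_s$, we have $R\le C(\|g\|^2+T^2+\Delta^2)$. Take expectations and use Step 1. It follows that there is a constant $c>0$ such that
$$
\|g(\omega)\|^2+T(\omega)^2\ge2c^2\bar\xi_n\qquad\text{for all }\omega\in\mathcal W. \tag{A.5}
$$
Let $\mathcal K=\{\omega\in\mathcal W:T(\omega)\le c\bar\xi_n^{1/2}\}$. This is a nonrandom compact convex set containing zero.

*Step 3: weights outside $\mathcal K$.* The $i$th column of $H(\omega)$ vanishes if $\delta_i=0$, and $\widehat W_{ii}\ge1$ otherwise. Also $\operatorname{tr}(H_sH_t)\ge0$ for all $s,t$, and $H_s$ has rank $p_s$ on $\mathcal E$. Thus, on $\mathcal E$ and for $\omega\notin\mathcal K$,
$$
R(\omega)\ge\sigma^2\|H(\omega)\|_F^2\ge\sigma^2\sum_s\omega_s^2p_s\ge\frac{\sigma^2T(\omega)^2}{S}\ge\frac{\sigma^2c^2\bar\xi_n}{S}.
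$$

*Step 4: weights in $\mathcal K$.* By (A.5), the compact convex set $g(\mathcal K)$ lies at distance at least $c\bar\xi_n^{1/2}$ from the origin. Let $u$ be the unit vector in the direction of its nearest point. Then $u$ is nonrandom, and $u^\top g(\omega)\ge c\bar\xi_n^{1/2}$ on $\mathcal K$.

For a fixed vector $x$, computing the variance gives $E|u^\top(W-I)x|\le C\max_i|x_i|$. Assumptions 3(iii)–(v) give
$$
\max_i|(P_s\mu)_i|\le(C_5p_s/n)^{1/2}\|\mu\|\le C\|\mu\|^{1/2}.
$$
Hence, by Assumption 4(i),
$$
E\sup_{\omega\in\mathcal W}|u^\top(W-I)g(\omega)|\le C\big(\max_i|\mu_i|+S\|\mu\|^{1/2}\big)=o(\bar\xi_n^{1/2}).
$$
Finally, $\|\widehat W^{1/2}g\|\ge C_0\|Wg\|\ge C_0u^\top Wg$. By (A.4) and Step 1, uniformly on $\mathcal K$,
$$
R(\omega)^{1/2}\ge C_0u^\top Wg(\omega)-\Delta\ge\{C_0c-o_p(1)\}\bar\xi_n^{1/2}.
$$

Steps 3 and 4 give the required lower bound on $\xi_n$. ∎
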